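\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\depth}{depth}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The price of a definition]{The price of a definition: Optimal macro hierarchies in free abelian monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aksenov, Bodnia, Freedman and Mulligan model mathematical definitions as extra generators, or macros, in the free abelian monoid $A_n$.
We ask how much a macro set can compress when the definitions themselves must be paid for.
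The wrapped length of a macro is the least number of other generators that sum to it.
We prove that, among finite macro sets in $A_n$ with given wrapped lengths, mixed-radix place notation expresses the most elements with any given number of tokens.
We then charge a price for each macro, nondecreasing in its wrapped length $w$ and growing faster than $\log w$, and find the exact optimal exponential rate of expansion under a logarithmic budget.
At the density and wrapped length of base-$b$ notation, this rate is twice that of base-$b$ notation.
In every macro set that attains a positive optimal rate, almost every macro is a multiple of a single earlier generator.
In particular, if the price is $w$ and the budget is $\delta\log r$ up to radius $r$, with $\delta\ge 3n$, optimality forces almost all wrapped lengths to equal $2$ and forces unwrapped length to grow asymptotically by one bit per level of depth.
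\end{abstract}

\maketitle

\section{Introduction}

A definition shortens what is written after it, but it has to be written down first.
In this paper we compute the exchange rate in a simple model.

The model is due to Aksenov, Bodnia, Freedman and Mulligan \cite{ABFM}, who represent human mathematics by the free abelian monoid $A_n$ together with a set of extra generators called \emph{macros}.
They study two aspects of a macro set.
Its \emph{expansion function} records how large a ball can be expressed with $s$ tokens, and their theorems relate this function to the number of macros.
Its \emph{wrapped lengths} and \emph{depths} record how the macros are built from one another, and these are the quantities they measure in the Lean library MathLib.
They find that wrapped length is roughly independent of depth, while unwrapped length grows exponentially with depth.
Place notation obeys both laws.

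We ask how the two aspects constrain each other.
\emph{If definitions must be short, how much expansion is possible, and what do the best macro sets look like?}
We answer both parts for $A_n$ in the logarithmic regime, which is the regime that \cite{ABFM} singles out.

Our first result is an exclusion principle (Theorem~\ref{thm:exclusion}).
Suppose a finite macro set has wrapped lengths $w_1,\dots,w_k$.
However its definitions are arranged, the number of elements it expresses with $s$ tokens is at most the number of ways to choose up to $s$ tokens while taking the $j$th macro fewer than $w_j$ times.
Equality holds for all $s$ exactly when no generator appears in two definitions.

Our second result shows that this bound on volume also governs the radius of the ball that can be covered (Theorem~\ref{thm:rate}).
We give a macro of wrapped length $w$ a price $c(w)$, assumed nondecreasing and growing faster than $\log w$, and we allow a total of $(\delta+o(1))\log r$ for the macros of length at most $r$.
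The best exponential rate of expansion is then given by a one-variable optimization.
Place notation maximizes volume, but it falls short of this rate by a factor of two.

Our third result describes all macro sets that attain the optimal rate, when that rate is positive (Theorem~\ref{thm:rigidity}).
Up to radius $r$, and apart from $o(\log r)$ macros, they are unions of place-value chains.
For two natural prices, the two laws above therefore become consequences of optimality.

Choosing $k$ integers so that sums of $s$ of them cover a long interval is the postage stamp problem of Rohrbach \cite{Rohrbach}; see \cite{CDGGM} for a recent account.
There the denominations need no definitions, and the basic obstruction is the \emph{counting bound} $\binom{s+k}{k}$.
The closest work we know with a constraint on definitions is that of Kohonen and Corander \cite{KC}.
They show that for $s=2$ the denominations can be made an addition chain at the cost of one more denomination.
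When $s$ is proportional to $k$, Theorem~\ref{thm:exclusion} shows that addition chains miss the counting bound by an exponential factor.
To our knowledge, the exact rate and the structure of the optimizers are new.

Section~\ref{sec:priced} states and proves the three theorems.
Section~\ref{sec:interpret} works out two prices and compares them with the MathLib measurements.
Section~\ref{sec:discussion} discusses the origins of the methods, and Section~\ref{sec:outlook} lists open questions.

\section{Priced Macro Sets}\label{sec:priced}

We follow the notation of \cite{ABFM}.
The monoid $A_n=\N^n$ has standard generators $G=\{a_1,\dots,a_n\}$, and the \emph{length}, or unwrapped length, $|x|_G$ is the sum of the coordinates of $x$.
A \emph{macro set} $M$ is a set of elements of length at least $2$.
Put $G'=G\cup M$, and let $|x|_{G'}$ be the least number of elements of $G'$, or \emph{tokens}, with sum $x$.
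The corresponding balls are $B_G(r)$ and $B_{G'}(s)$, and the expansion function is
\[
f_{G'}(s)=\sup\{r\in\N: B_G(r)\subseteq B_{G'}(s)\}.
\]
We also use its inverse $\sigma(r)=\max\{|x|_{G'}:x\in B_G(r)\}$, so that $f_{G'}(s)\ge r$ exactly when $\sigma(r)\le s$.
Logarithms are natural unless a base is shown.

The \emph{wrapped length} of $m\in M$ is $w(m)=|m|_{G'\setminus\{m\}}\ge2$.
For each $m$ fix one representation of this length, its \emph{definition}, and call the summands the \emph{parts} of $m$.
Our results hold for every such choice.
Elements of $G$ have depth $0$, and the depth of a macro is one more than the largest depth of its parts.

Write $M_r=M\cap B_G(r)$.
An element of $B_G(r)$ can only be a sum of elements of $B_G(r)$.
Hence replacing $M$ by $M_r$ changes neither $\sigma(r)$ nor the definitions of the macros in $M_r$.

A \emph{price} is a nondecreasing function $c:\{2,3,\dots\}\to(0,\infty]$ with $c(2)<\infty$ and $c(w)/\log w\to\infty$.
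For finite $S\subseteq M$ put $c(S)=\sum_{m\in S}c(w(m))$.
We say that $M$ has \emph{budget} $\delta>0$ if
\[
c(M_r)\le(\delta+o(1))\log r\qquad(r\to\infty).
\]
For example, take $c(w)=1$ for $w\le b$ and $c(w)=\infty$ for $w>b$.
Then the budget limits the number of macros, and all wrapped lengths are at most $b$.
Table~\ref{tab:rates} shows what our results give for this price when there is one macro per base-$b$ digit.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$b$ & Place notation & Counting bound & Exact optimum \\
\hline
$2$ & $1$ & $\ge 0.29$ & $1/2$ \\
$3$ & $2$ & $\ge 0.64$ & $1$ \\
$10$ & $9$ & $\ge 3.19$ & $9/2$ \\
\hline
\end{tabular}
\caption{Worst-case tokens per digit, $\sigma(r)/\log_b r$ as $r\to\infty$, for macro sets in $A_1$ with $(1+o(1))\log_b r$ macros up to $r$, each of wrapped length at most $b$. The counting bound is the root of $(1+x)\log(1+x)-x\log x=\log b$. The last column is Corollary~\ref{cor:cap}.}
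\label{tab:rates}
\end{table}

\subsection{Finite macro sets}

Call two distinct macros a \emph{sharing pair} if they have a part in common.
Let $M$ be finite, and let $\cP$ be a possibly empty family of pairwise disjoint sharing pairs.
A vector $d\in\N^{G'}$ is \emph{admissible} if
\begin{enumerate}
\item $d_m\le w(m)-1$ for every $m\in M$, and
\item $(d_m,d_{m'})\ne(w(m)-1,\,w(m')-1)$ for every $\{m,m'\}\in\cP$.
\end{enumerate}
The coordinates indexed by $G$ are unrestricted.
Let $D_{\cP}(s)$ be the number of admissible vectors with coordinate sum at most $s$.

\begin{theorem}[Short definitions give an exclusion principle]\label{thm:exclusion}
For every finite macro set $M\subseteq A_n$, every such family $\cP$, and every $s\in\N$,
\[
|B_{G'}(s)|\le D_{\cP}(s).
\]
Moreover, $|B_{G'}(s)|=D_{\emptyset}(s)$ for all $s$ if and only if $M$ has no sharing pair.
\end{theorem}

Elements of $B_{G'}(s)$ need not have admissible representations with $s$ tokens.
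For $M=\{2\}\subseteq A_1$ and $s=2$, the element $4$ has none.
The proof compares dimensions instead.

\begin{proof}
Introduce a variable $y_g$ for each $g\in G'$, and a parameter $\eps$.
``Degree'' will mean total degree in the $y_g$.
The \emph{top coefficient} of a polynomial is the coefficient of the highest power of $\eps$ in it.
For $m\in M$, let $\mu_m$ be the product of the variables of the parts of $m$, with multiplicity.
This is a monomial of degree $w(m)$.

\textbf{Step 1: Deforming the definitions.}
If $m$ lies in no pair of $\cP$, put
\[
F_m=y_m-\mu_m-\eps\,y_m^{w(m)}.
\]
For $\{m,m'\}\in\cP$, choose a common part $g$, and abbreviate $x=y_g$, $y=y_m$, $z=y_{m'}$, $w=w(m)$, $v=w(m')$.
Write $\mu_m=x\mu$ and $\mu_{m'}=x\nu$.
Let $F_m$, $F_{m'}$ and $F_{m,m'}$ be the minors of
\begin{equation}\label{eq:matrix}
\begin{pmatrix}
1+\eps z & \mu+\eps y^{w-1} & \nu\\
x+\eps y & y & z+\eps z^{v-1}
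\end{pmatrix}
\end{equation}
on columns $(1,2)$, $(1,3)$ and $(2,3)$ respectively.
Since $w,v\ge2$, their degrees are $w$, $v$ and $w+v-2$.
Their top coefficients, those of $\eps^2$, are $-y^w$, $z^v$ and $y^{w-1}z^{v-1}$.

Thus $F_m\equiv y_m-\mu_m \pmod\eps$ for every $m\in M$.
The top coefficient of each of our polynomials $F$ is, up to sign, a monomial of the same degree as $F$.
A monomial has an inadmissible exponent vector exactly when one of these top coefficients divides it.

\textbf{Step 2: Solving the deformed equations.}
Let $R=\Q[X_1,\dots,X_n]$, and write $X^\xi$ for the monomial with exponent $\xi\in A_n$.
Put $\eta_{a_i}=X_i$.
We seek $\eta_m\in R[[\eps]]$ with $F_m(\eta)=0$ for all $m\in M$.

The equation for $m$ expresses the $\eps^j$ coefficient of $\eta_m$ in terms of the coefficients of order at most $j$ of the series of its parts, and the coefficients of order less than $j$ of all the series.
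Parts are shorter than the macro they define.
Induction on $j$, and for fixed $j$ on $|m|_G$, therefore gives a solution.
The constant term of $\eta_g$ is $X^g$ for every $g\in G'$.

At $\eta$, the upper left entry of \eqref{eq:matrix} is a unit and the first two minors vanish.
So the last two columns are multiples of the first, and $F_{m,m'}(\eta)=0$ as well.

\textbf{Step 3: Comparing ranks.}
Let $V$ be the free $\Q[\eps]$-module on the monomials of degree at most $s$, and let $N$ be its rank.
Evaluation at $\eta$ is a $\Q[\eps]$-linear map $V\to R[[\eps]]$.

For each $\xi\in B_{G'}(s)$, some monomial in $V$ evaluates to a series with constant term $X^\xi$.
These series are linearly independent over $\Q[\eps]$.
Indeed, dividing a nontrivial relation by the largest common power of $\eps$ in its coefficients, and then setting $\eps=0$, would give a nontrivial relation among the $X^\xi$.
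So the image has rank at least $|B_{G'}(s)|$.

For each inadmissible monomial $u$ of degree at most $s$, Step 1 gives a monomial multiple of some $F$ that lies in $V$ and has top coefficient $\pm u$.
By Step 2 it lies in the kernel.
Elements of $V$ whose top coefficients are independent over $\Q$ are independent over $\Q[\eps]$, as one sees from the highest power of $\eps$ in a relation.
So the kernel has rank at least $N-D_{\cP}(s)$.
The two ranks sum to $N$, which proves the inequality.

\textbf{Step 4: Equality.}
If there is a sharing pair, let $\cP$ consist of that pair.
Then $D_{\cP}(s)<D_\emptyset(s)$ for large $s$, so equality fails.

Suppose there is no sharing pair.
Let $\pi_m\in\N^{G'}$ be the exponent vector of $\mu_m$, and call $d\in\N^{G'}$ \emph{reduced} if there is no $m$ with $d\ge\pi_m$ coordinatewise.
The $\pi_m$ have disjoint supports.
By inclusion--exclusion, the generating function of reduced vectors by coordinate sum is $(1-q)^{-|G'|}\prod_m(1-q^{w(m)})$.
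Hence exactly $D_\emptyset(s)$ of them have sum at most $s$, and it remains to show that they represent distinct elements.

Suppose $d\ne d'$ represent the same element.
Unwrapping both to $G$ shows that
\[
d-d'=\sum_{m\in M}k_m(\pi_m-\mathbf e_m)
\]
for some integers $k_m$, where $\mathbf e_m$ is the unit vector at $m$.
Take a shortest $m$ with $k_m\neq0$; by symmetry assume $k_m>0$.
A part $g$ of $m$ is shorter than $m$ and is a part of no other macro, so $(d-d')_g=k_m(\pi_m)_g$.
Thus $d\ge\pi_m$, and $d$ is not reduced.
\end{proof}

\begin{remark}
For any $w_1,\dots,w_k\ge2$, the mixed-radix macros $w_1a_1,\ w_1w_2a_1,\ \dots,\ w_1\cdots w_ka_1$ have these wrapped lengths and no sharing pair.
They therefore maximize $|B_{G'}(s)|$, for every $s$ at once, among all macro sets with these wrapped lengths.
\end{remark}

We will use the theorem in an exponential form.
For $t\ge0$ put
\[
\phi_w(t)=\log\bigl(1+e^{-t}+\dots+e^{-(w-1)t}\bigr)\le\log w .
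\]
A vector counted by $D_{\cP}(s)$ has at most $(s+1)^n$ choices for its $G$-coordinates, and it satisfies $1\le e^{ts}\prod_{m}e^{-td_m}$.
Sum this weight over all admissible choices of the $M$-coordinates.
Condition (1) alone gives $e^{ts}\prod_m e^{\phi_{w(m)}(t)}$.
For a pair with wrapped lengths $w,v$, condition (2) multiplies the sum by at most $1-e^{-t(w+v)}/(wv)$.
Hence
\begin{equation}\label{eq:volume}
\log|B_{G'}(s)|\le n\log(s+1)+ts+\sum_{m\in M}\phi_{w(m)}(t)-\sum_{\{m,m'\}\in\cP}\frac{e^{-t(w(m)+w(m'))}}{w(m)\,w(m')}.
\end{equation}

\subsection{Logarithmic budgets}

Fix $n$, a price $c$ and a budget $\delta$.
Define
\begin{equation}\label{eq:kappa}
\Phi(t)=\max_{w\ge2}\frac{\phi_w(t)}{c(w)},
\qquad
\kappa=\sup_{t>0}\frac{n-\delta\,\Phi(t)}{t}.
\end{equation}
Since $\log w/c(w)\to0$, only finitely many $w$ compete for the maximum on any bounded interval of $t$.
So $\Phi$ is positive, continuous and strictly convex.
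It tends to $0$ at infinity, because $\Phi(t)\le-\log(1-e^{-t})/c(2)$, and hence $\kappa>0$.
Since $\Phi$ has a finite right derivative at $0$,
\[
\kappa<\infty\quad\Longleftrightarrow\quad\delta\,\Phi(0)\ge n .
\]
In that case there is a $t_*\ge0$ with
\begin{equation}\label{eq:tstar}
\delta\,\Phi(t_*)+\kappa t_*=n=\min_{t\ge0}\bigl(\delta\,\Phi(t)+\kappa t\bigr).
\end{equation}
Indeed, if $\delta\Phi(0)=n$ we take $t_*=0$.
Otherwise the quotient in \eqref{eq:kappa} tends to $-\infty$ at $0$ and to $0$ at infinity, so its positive supremum is attained.
By strict convexity $t_*$ is unique.
Let
\[
\cW=\{w:\phi_w(t_*)/c(w)=\Phi(t_*)\}
\]
be the finite set of \emph{optimal radices}.

\begin{theorem}[A logarithmic budget gives expansion rate $1/\kappa$]\label{thm:rate}
For any price $c$, every macro set in $A_n$ with budget $\delta$ satisfies
\[
\limsup_{s\to\infty}\frac{\log f_{G'}(s)}{s}\le\frac1\kappa,
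\]
where $1/\infty=0$.
If $\kappa<\infty$, there is a macro set with budget $\delta$ for which $\log f_{G'}(s)/s\to1/\kappa$.
\end{theorem}

The construction stacks finite tables, each of which handles one digit in a large prime base.

\begin{lemma}[Random multipliers give a table for one digit]\label{lem:table}
Let $n=1$, $\kappa<\infty$ and $\theta>1$.
For every sufficiently large prime $p$ there is a finite set $T$ of positive integers, containing $1$ and $p$, such that
\begin{enumerate}
\item the macro set $T\setminus\{1\}$ has total price at most $\theta\delta\log p$, and
\item every residue modulo $p$ is represented by a sum of at most $\theta\kappa\log p$ elements of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $1<\theta'<\theta''<\theta$, and put $L=\log p$ and $W=\max\cW$.
Asymptotic notation refers to $p\to\infty$.

\textbf{Step 1: Choosing the radices.}
Give a digit $d\in\{0,\dots,w-1\}$ the probability $e^{-t_*d-\phi_w(t_*)}$.
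Its mean is $\bar d_w=-\phi_w'(t_*)$.
Near $t_*$, the function $\Phi$ is the maximum of $\phi_w/c(w)$ over $w\in\cW$.
By \eqref{eq:tstar}, the right derivative of $\delta\Phi(t)+\kappa t$ at $t_*$ is nonnegative, so some $w\in\cW$ has $\delta\bar d_w/c(w)\le\kappa$.
If $t_*>0$, the left derivative is nonpositive, so some $w\in\cW$ has $\delta\bar d_w/c(w)\ge\kappa$.
Taking a convex combination, we find $\alpha_w\ge0$ for $w\in\cW$ with
\[
\sum_w\alpha_wc(w)=\delta,\qquad \sum_w\alpha_w\bar d_w\le\kappa,
\]
where the inequality is an equality if $t_*>0$.
In either case,
\begin{equation}\label{eq:entropy}
\sum_w\alpha_w\bigl(\phi_w(t_*)+t_*\bar d_w\bigr)=\delta\Phi(t_*)+\kappa t_*=1 .
\end{equation}

Take $\lfloor\theta'\alpha_wL\rfloor$ digit positions of radix $w$, for each $w\in\cW$.
Let $\cD$ be the set of digit strings with digit sum at most $\theta''\kappa L$.
If the digits are drawn independently, then with probability tending to $1$ their sum is within $L^{2/3}$ of its mean.
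Each such string lies in $\cD$, and by \eqref{eq:entropy} it has probability $e^{-\theta'L+o(L)}$.
So for large $p$,
\[
|\cD|\ge p^{1+\beta},\qquad\beta=(\theta'-1)/2 .
\]

\textbf{Step 2: Forming chains.}
Split the positions greedily into $J$ groups, so that the product of the radices in each group is at most $p$, and exceeds $p/W$ in every group but the last.
The product of all the radices lies between $p^{1+\beta}$ and $p^{O(1)}$, so $2\le J=O(1)$.
Group $i$ is a mixed-radix system with place values
\[
1=u_{i,0}<u_{i,1}<\dots<u_{i,\ell_i}\le p,
\]
in which position $j<\ell_i$ has radix $u_{i,j+1}/u_{i,j}$.
Reading each group as a number $x_i=\sum_jd_{i,j}u_{i,j}$ identifies $\cD$ with a subset of $\{0,\dots,p-1\}^J$.

\textbf{Step 3: Covering most residues.}
Put $b_1=1$, and choose $b_2,\dots,b_J$ independently and uniformly from $\{1,\dots,p\}$.
Send $x\in\cD$ to $\sum_ib_ix_i\bmod p$.
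Two distinct strings have the same image with probability at most $1/p$.
So for some choice of the $b_i$, at most $|\cD|+|\cD|^2/p$ ordered pairs of strings have equal images.
By Cauchy--Schwarz the image then has size at least
\[
\frac{|\cD|^2}{|\cD|+|\cD|^2/p}\ge p\,(1-p^{-\beta}).
\]
Every residue in the image is represented by a sum of at most $\theta''\kappa L$ of the numbers $b_iu_{i,j}$.

\textbf{Step 4: Covering all residues.}
We use the squaring argument of Rogers \cite{Rogers} and Cohen \cite{Cohen}.
Let $U$ be the set of uncovered residues.
If we allow one more optional summand $z\in\{1,\dots,p\}$, only $U\cap(U+z)$ remains uncovered.
The average size of this set over $z$ is $|U|^2/p$, so a suitable $z$ reduces the uncovered fraction to at most its square.
Fix $K$ with $2^K\beta>1$.
After $K$ such choices $z_1,\dots,z_K$, the uncovered fraction is less than $1/p$, and hence is zero.
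Each residue now needs at most $\theta''\kappa L+K\le\theta\kappa L$ summands.

\textbf{Step 5: Paying for the definitions.}
For $j\ge1$, the number $b_iu_{i,j}$ is the sum of $u_{i,j}/u_{i,j-1}$ copies of $b_iu_{i,j-1}$.
The total price of these representations is at most $\sum_w\theta'\alpha_wL\,c(w)=\theta'\delta L$.

It remains to define the $O(1)$ numbers $b_i$, $z_i$ and $p$.
We use Yao's method \cite{Yao}.
Let $h=\lfloor\frac12\log_WL\rfloor$.
Since $u_{1,\ell_1}>p/W$, greedy expansion writes any $x\in\{1,\dots,p\}$ as
\[
x=\sum_{0\le j\le \ell_1/h}k_j\,u_{1,jh},\qquad 0\le k_j< W^h\le\sqrt L .
\]
List the $u_{1,jh}$ with $k_j>0$ in nonincreasing order of $k_j$, and form their partial sums.
These include every nonzero $S_k=\sum_{j:\,k_j\ge k}u_{1,jh}$ with $k\ge1$.
Then form the partial sums of $S_1+S_2+\dots=x$.
This reaches $x$ using at most $\ell_1/h+\sqrt L=o(L)$ new numbers, each the sum of two earlier ones.

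Let $T$ consist of all the numbers constructed.
Every element other than $1$ has been written as a sum of smaller elements of $T$, and its wrapped length is at most the length of that sum.
As $c$ is nondecreasing, the total price is at most $\theta'\delta L+o(L)\,c(2)\le\theta\delta L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textbf{Upper bound.}
Apply \eqref{eq:volume} to $M_r$, with $s=\sigma(r)$ and $\cP=\emptyset$.
The ball in question contains $B_G(r)$, which has at least $r^n/n!$ elements.
Since $\phi_w(t)\le\Phi(t)c(w)$, for each fixed $t>0$ we obtain
\[
n\log r\le t\,\sigma(r)+n\log(\sigma(r)+1)+(\delta\Phi(t)+o(1))\log r .
\]
Hence $\liminf\sigma(r)/\log r\ge(n-\delta\Phi(t))/t$, and so $\liminf\sigma(r)/\log r\ge\kappa$.
In particular $f_{G'}(s)$ is finite.
Taking $r=f_{G'}(s)\ge s$, for which $\sigma(r)\le s$, gives the claim.

\textbf{Lower bound.}
Replacing $(n,\delta)$ by $(1,\delta/n)$ divides $\kappa$ by $n$.
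Placing a copy of a macro set for $A_1$ on each axis of $A_n$ multiplies the price by $n$, and multiplies $\sigma$ by at most $n$.
So we may assume $n=1$.

Apply Lemma~\ref{lem:table} with $\theta=1+1/j$ for $j=1,2,\dots$.
List the resulting tables in order, each repeated finitely many times, as $(p_i,T_i,\theta_i)_{i\ge1}$.
Then $\theta_i\to1$.
By repeating each table often enough before passing to the next, we arrange that
\[
R_i:=\lceil\theta_i\kappa\log p_i\rceil\max T_i=o(i).
\]
Put $P_1=1$ and $P_{i+1}=P_ip_i$, and let
\[
M=\bigcup_{i\ge1}P_i\,(T_i\setminus\{1\}).
\]
Since $p_i\in T_i$, every $P_i$ lies in $G'$.
Thus $P_iT_i\subseteq G'$, and the wrapped length of $P_im$ is at most that of $m$ in $T_i$.

Given $r$, let $I$ be the largest index with $P_I\le r$.
Then $I=O(\log r)$ and $p_I\le R_I=o(\log r)$, so
\[
\sum_{i\le I}\theta_i\log p_i=(1+o(1))\log P_{I+1}=(1+o(1))\log r .
\]
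Only the tables with $i\le I$ contribute to $M_r$.
By part (1) of the lemma, $M$ has budget $\delta$.

Now let $0\le x\le r$, and put $x_1=x$.
As long as $x_i\ge R_i$, choose a sum $v_i\equiv x_i\pmod{p_i}$ of at most $\theta_i\kappa\log p_i$ elements of $T_i$.
Then $v_i\le R_i$, so $x_{i+1}=(x_i-v_i)/p_i$ is a nonnegative integer.
Since $x_i\le r/P_i$, the process stops at some $i\le I+1$, with
\[
x=\sum_{j<i}P_jv_j+x_iP_i,\qquad x_i<R_i .
\]
Writing the last term as $x_i$ copies of $P_i$ gives
\[
|x|_{G'}\le\kappa\sum_{j\le I}\theta_j\log p_j+\max_{j\le I+1}R_j=(\kappa+o(1))\log r .
\]
So $\sigma(r)\le(\kappa+o(1))\log r$, which gives $\liminf\log f_{G'}(s)/s\ge1/\kappa$.
\end{proof}

\begin{remark}
The upper bound does not depend on a few hard elements.
For fixed $k<\kappa$, inequality \eqref{eq:volume} shows that $k\log r$ tokens express only a fraction $O(r^{-\gamma})$ of $B_G(r)$, for some $\gamma>0$.
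The best typical cost and the best worst-case cost thus agree to first order.
\end{remark}

\subsection{Optimal macro sets}

Assume $\kappa<\infty$.
Call a macro set \emph{optimal} if it has budget $\delta$ and $\log f_{G'}(s)/s\to1/\kappa$.
The sets just constructed consist mostly of chains.
The term for sharing pairs in \eqref{eq:volume} shows that all optimal sets do.

\begin{theorem}[Optimal expansion gives place-value structure]\label{thm:rigidity}
Suppose $\kappa<\infty$, and let $M\subseteq A_n$ be optimal.
Then $c(M_r)\sim\delta\log r$, and there are sets $E_r\subseteq M_r$ with $c(E_r)=o(\log r)$ such that:
\begin{enumerate}
\item every $m\in M_r\setminus E_r$ has $w(m)\in\cW$, and its definition consists of $w(m)$ copies of a single element $g(m)\in G'$;
\item the elements $g(m)$, for $m\in M_r\setminus E_r$, are distinct.
\end{enumerate}
If $\cW=\{b\}$, then moreover
\[
\depth(m)=(1+o(1))\log_b|m|_G\qquad\text{as }|m|_G\to\infty,\ m\in M .
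\]
\end{theorem}

\begin{proof}
Throughout we use that $|S|\le c(S)/c(2)$ for finite $S\subseteq M$.

\textbf{Step 1: Wrong radices and shared parts are rare.}
Let $S_r=\{m\in M_r:w(m)\notin\cW\}$, and let $\cP_r$ be a maximal family of disjoint sharing pairs in $M_r\setminus S_r$.
Since $\phi_w(t_*)/c(w)\to0$, there is $\gamma>0$ with
\[
\phi_w(t_*)/c(w)\le\Phi(t_*)-\gamma\qquad\text{for all }w\notin\cW .
\]
Since $\cW$ is finite, we may also assume that $\gamma\le e^{-t_*(w+v)}/(wv)$ for all $w,v\in\cW$.

Optimality gives $\sigma(r)\le(\kappa+o(1))\log r$.
Apply \eqref{eq:volume} to $M_r$ and $\cP_r$, with $s=\sigma(r)$ and $t=t_*$:
\[
n\log r\le\kappa t_*\log r+\Phi(t_*)\,c(M_r)-\gamma\,c(S_r)-\gamma|\cP_r|+o(\log r).
\]
By \eqref{eq:tstar}, this says
\[
\Phi(t_*)\bigl(\delta\log r-c(M_r)\bigr)+\gamma\,c(S_r)+\gamma|\cP_r|\le o(\log r).
\]
The budget makes the first term at least $-o(\log r)$, and the other two are nonnegative.
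So all three are $o(\log r)$.

\textbf{Step 2: Most definitions have only one distinct part.}
Let $Q_r$ consist of the macros of $M_r\setminus S_r$ that lie in no pair of $\cP_r$.
By maximality, their sets of parts are pairwise disjoint subsets of $G\cup M_r$.
If $j$ of them have two or more distinct parts, then $|Q_r|+j\le n+|M_r|$.
Hence
\[
j\le n+|S_r|+2|\cP_r|=o(\log r).
\]
Let $E_r$ consist of these $j$ macros together with $M_r\setminus Q_r$.
Prices are bounded outside $S_r$, so $c(E_r)=o(\log r)$.
Statements (1) and (2) follow.

\textbf{Step 3: Depth.}
Suppose $\cW=\{b\}$.
Let $m\in M$ and $r=|m|_G$.
The depth of $m$ is the largest $k$ for which there is a path $m=m_0,m_1,\dots,m_k\in G$ with each term a part of the preceding one.
The macros on a path are distinct and lie in $M_r$.
Whenever $m_i\in M_r\setminus E_r$, we have $|m_i|_G=b\,|m_{i+1}|_G$.
So $r\ge b^{\,k-|E_r|}$, and therefore $\depth(m)\le\log_br+o(\log r)$.

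For the reverse inequality, follow the path that always chooses a longest part.
Along it, $|m_i|_G\le w(m_i)\,|m_{i+1}|_G$.
Therefore
\[
\log r\le\depth(m)\log b+\sum_{m'\in E_r}\log w(m').
\]
The last sum is $O(c(E_r))=o(\log r)$, since $\log w=O(c(w))$.
\end{proof}

\section{Interpreting the Optimum}\label{sec:interpret}

\subsection{Bounded wrapped length}

We first impose a ceiling on wrapped length and count macros.

\begin{corollary}[Wrapped length at most $b$]\label{cor:cap}
Fix an integer $b\ge2$ and $\delta\ge n/\log b$.
Among macro sets in $A_n$ with all wrapped lengths at most $b$ and $|M_r|\le(\delta+o(1))\log r$, the optimal rate of expansion is $1/\kappa$, where
\[
\kappa=\sup_{t>0}\frac{n-\delta\phi_b(t)}{t}.
\]
Every optimal set has $\depth(m)\sim\log_b|m|_G$.
For $\delta=n/\log b$, optimal sets satisfy
\[
f_{G'}(s)=b^{(2+o(1))\,s/(n(b-1))}.
\]
\end{corollary}

\begin{proof}
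Take $c(w)=1$ for $w\le b$ and $c(w)=\infty$ otherwise.
Since $\phi_w(t)$ increases strictly with $w$, we have $\Phi=\phi_b$ and $\cW=\{b\}$.
Apply Theorems~\ref{thm:rate} and~\ref{thm:rigidity}.
If $\delta=n/\log b$, then $n=\delta\phi_b(0)$, and convexity gives $\kappa=-\delta\phi_b'(0)=\delta(b-1)/2$.
\end{proof}

Base-$b$ notation has this same density and wrapped length, and its expansion function is $\Theta(b^{s/(n(b-1))})$ by \cite[Theorem 1]{ABFM}.
It is held back by numbers whose digits are all maximal.
An optimal set charges every number only the average digit sum.
The comparison also shows that the exceptional sets $E_r$ in Theorem~\ref{thm:rigidity} cannot all be empty, since the macro set would then be contained in base-$b$ notation.

\subsection{Total wrapped length}

Next we impose no ceiling and count all the tokens in all the definitions.
Write $H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

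\begin{corollary}[Paying by the token gives one bit per level]\label{cor:tokens}
Let $c(w)=w$.
Exponential expansion in $A_n$ is possible with budget $\delta$ if and only if $\delta\ge3n/\log3$.
If $\delta\ge3n$, then
\[
\kappa=\frac{\delta\tau}{2},\qquad\text{where }0<\tau<\tfrac12\text{ and }H(\tau)=\frac{2n}{\delta}.
\]
For $\delta\ge 3n$, every optimal set has $\depth(m)\sim\log_2|m|_G$, and all but $o(\log r)$ of its $(\delta/2+o(1))\log r$ macros of length at most $r$ are defined by doubling.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:rate}, since $\Phi(0)=\max_w(\log w)/w=(\log3)/3$.

Let $\delta\ge3n$.
Then $H(\tau)\le2/3<H(2/5)$, so $q=\tau/(1-\tau)<2/3$.
Put $t_0=-\log q$.
The function $\frac\delta2(\phi_2(t)+\tau t)$ attains its minimum at $t_0$, and the minimum is $\frac\delta2H(\tau)=n$.

We claim that $\phi_w(t_0)/w<\phi_2(t_0)/2$ for every $w\ge3$.
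For $w=3$ this follows from
\[
(1+q)^3-(1+q+q^2)^2=q(1-q^2-q^3)>0 .
\]
For $w\ge4$ we have
\[
(1+q)(1+q+\dots+q^{w-3})-(1+q+\dots+q^{w-1})=q+\dots+q^{w-3}-q^{w-1}>0 .
\]
So $\phi_w(t_0)<\phi_2(t_0)+\phi_{w-2}(t_0)$, and the claim follows by induction.

Thus $\Phi\ge\phi_2/2$ everywhere, with equality at $t_0$.
It follows that $\kappa=\delta\tau/2$, $t_*=t_0$ and $\cW=\{2\}$.
Now apply Theorem~\ref{thm:rigidity}.
\end{proof}

\subsection{Comparison with MathLib}

In \cite[Table 2]{ABFM}, the predictions for the logarithmic regime are computed for place notation.
Corollaries~\ref{cor:cap} and~\ref{cor:tokens} extend two of them to every optimal macro set in the stated ranges.
Wrapped length is constant on almost all macros, and the logarithm of unwrapped length is asymptotically linear in depth.
In Corollary~\ref{cor:tokens} no bound on individual wrapped lengths was assumed.

This is not evidence that MathLib is optimal.
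The slope reported in \cite{ABFM} is close to one bit per level, as in Corollary~\ref{cor:tokens}, but the reported median wrapped lengths are about $50$ to $120$, far from $2$.
Real libraries also reuse their lemmas, whereas Theorem~\ref{thm:rigidity} allows almost no reuse among definitions.
Our theorems concern macro sets that must express \emph{every} element of a ball, and a mathematical library has no such obligation.

\section{Discussion}\label{sec:discussion}

\subsection{Why an exclusion principle?}

The counting bound lets each macro be used any number of times, and so assigns it the generating function $1/(1-q)$ of a bosonic state.
Theorem~\ref{thm:exclusion} replaces this by $1+q+\dots+q^{w-1}$.
For an addition chain this is the fermionic factor $1+q$, and for general $w$ it is the intermediate statistics of Gentile \cite{Gentile}.
At fixed $q<1$, the loss per macro is the factor $1-q^w$.
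A finite definition always lowers the bound, but by an amount that is exponentially small in its length.

\subsection{Where the methods come from}

The sizes of iterated sumsets form a Hilbert function, a fact used by Khovanskii \cite{Khovanskii} and by Eliahou and Mazumdar \cite{EM}.
For fixed $M$ and $s\to\infty$, the leading term of $D_\emptyset(s)$ is $\prod_m w(m)\cdot s^n/n!$.
The product is the B\'ezout number that underlies Strassen's degree bound \cite{Strassen}.
Bounds on Hilbert functions in terms of degree, such as Chardin's \cite{Chardin}, correspond to $t=0$ in \eqref{eq:volume}.
Larger budgets require $t>0$, and hence information in low degrees.

Comparison with a complete intersection by deformation is a standard device of commutative algebra, and the inequality for $\cP=\emptyset$ is an application of it.
The additional ingredient needed for Theorem~\ref{thm:rigidity} is the matrix \eqref{eq:matrix}, which deforms two definitions while keeping the extra relation created by their common part.

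Tables made of several multiples of one geometric progression were used for exponentiation by Brickell, Gordon, McCurley and Wilson \cite{BGMW}.
Steps 3 and 4 of Lemma~\ref{lem:table} follow the usual random construction of coverings \cite{Rogers,Cohen}, and the stacking of additive bases goes back at least to Mrose \cite{Mrose}.
These ideas fit within our budget because only boundedly many numbers in each table are random, so Yao's method defines them at negligible price.

\section{Outlook}\label{sec:outlook}

We leave three questions open.

First, what does reuse cost?
Suppose every definition must have at least two distinct parts, with finitely many exceptions, as for the Fibonacci numbers.
Theorem~\ref{thm:rigidity} shows that no such macro set is optimal, but we do not know the best rate in this class.

Second, our tables are found by a random choice.
Is there an optimal macro set given by a simple formula or recurrence?

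Third, the proof of Theorem~\ref{thm:exclusion} uses commutativity throughout.
In the nilpotent monoids discussed in \cite{ABFM}, the order of the tokens carries information.
What replaces the exclusion principle there?

\end{document}
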